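# Replicates and effectivity: optimal certification of probabilistic reduced order models via nested test sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A reduced order model is certified when its error can be bounded by a computable quantity. Generative surrogates of systems with hidden parameters, such as POD-CNF, come with no residual, so their average Wasserstein error has to be bounded from snapshots alone. We determine what can be certified from $m$ parameter values with $\ell$ replicates each, assuming only that the true system is bounded.

For surrogates with $n$ POD modes and effective dimension $q>4$, a tolerance $\varepsilon$ can be certified if and only if $\ell\ge2$, $m\gtrsim\varepsilon^{-1}$ and $m\ell^2\gtrsim\varepsilon^{-q}$. The best possible effectivity is then of order
$$1+(\varepsilon^q\ell\kappa)^{-(1-1/n)},\qquad \kappa=\min\{\ell,\log(3+m\ell^2\varepsilon^q)\},$$
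up to an additive term $\log\kappa$. The certificate is explicit and independent of the mesh. When $q=n$, the matching lower bounds hold for every individual POD-CNF. For $q\le4$ we obtain the answer up to logarithms.

## 1 Introduction

Reduced basis methods owe much of their success to *a posteriori* error bounds [2]. Such a bound should be *reliable*, so that an inaccurate model is not accepted. It should also have small *effectivity*, which is the ratio between the certified error and the true one. Classical bounds achieve both through the residual of the governing equation.

Violante, Franco and Manzoni [1] study a setting where no residual is available. The system depends on observed parameters $\mu$ and on hidden random ones, and its equations may be unknown. Their surrogate, POD-CNF, combines Proper Orthogonal Decomposition (POD) with a Conditional Normalizing Flow, and its error is the Average Wasserstein Distance (AWD) between the true and generated conditional laws. They prove that accurate surrogates exist.

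To check a trained surrogate, they suggest the test likelihood and the projection error. They also observe that approximating the AWD itself calls for a *nested* test set, with several replicates per parameter value, and they use 200 to 1000 replicates. Their empirical distance needs $\ell\gtrsim\varepsilon^{-n}$ replicates to resolve an error $\varepsilon$ between laws with densities in $\mathbb R^n$ [3]. Since each replicate is a full order solve or an experiment, it matters whether replicates are really necessary, how many are needed, and how sharp a certificate can be.

Several results are related to these questions.

- Barber [4] showed that distribution-free inference on a regression function fails for nonatomic inputs. Lee and Barber [5] showed that repeated inputs restore it.
- For a single distribution, Do Ba et al. [6] studied testing in Wasserstein distance. Niles-Weed and Rigollet [7] proved the lower bound $(\ell\log\ell)^{-1/n}$ for estimating that distance.
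- On finite sets, Canonne et al. [8] determined up to logarithms the cost of accepting approximately correct models in total variation. Collections of distributions are tested in [9].
- The transition from $\ell$ to $\log m$ seen in our $\kappa$ first appeared in the estimation of populations of coins [10, 11].

To our knowledge, none of these works gives the sample sizes or the effectivity for certifying a conditional law in Wasserstein distance. Our problem also differs from that of minimax *learning* rates [12], which are a priori statements over a class of systems. It differs as well from conditional goodness-of-fit and comparison tests [13, 14], since a failure to reject a model does not bound its error.

### 1.1 Our contribution

We characterize the test sets that allow certification and determine the optimal effectivity, as a function of $\varepsilon$, $m$ and $\ell$ together. One replicate never suffices, and two do. When parameter values are plentiful, replicates count quadratically. The upper and lower bounds agree up to constants, apart from an additive term that is at most doubly logarithmic in the size of the test set when $q>4$, and logarithmic factors when $q\le4$.

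We borrow randomly shifted grids from [15], unbiased polynomial estimators and moment matching from [16, 17], and the paired perturbation from [18]. The new ingredients are a transport inequality weighted by a maximal function of the surrogate, and a multiscale moment matching that moves mass only locally. These produce the exponent $1-1/n$ in the upper and lower bounds, respectively.

Section 2 formulates the problem. Section 3 states the results and describes the certificate, Section 4 applies them to the design of test sets, and Section 5 concludes. The proofs are in the two appendices.

## 2 Problem formulation

Let $\mathcal P$ be a compact subset of a Euclidean space, with a probability density $\xi$. A *truth* is any measurable family of laws of random vectors $\mathbf u_\mu$, $\mu\in\mathcal P$, in the unit ball of $\mathbb R^{N_h}$. As in [1], a *surrogate* has the form
$$\Phi(\mu,z)=\mathbf V\phi(\mu,z),$$
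where $\mathbf V\in\mathbb R^{N_h\times n}$ is orthonormal, $n\ge2$, and $z$ is standard Gaussian. Its error is
$$\mathrm{AWD}=\int_{\mathcal P}\mathcal W_1(\mathbf u_\mu,\Phi(\mu,z))\,\xi(\mu)\,d\mu .$$

We assume that $\phi$ takes values in the unit ball. Projecting onto the ball enforces this and does not increase the AWD. By a *POD-CNF* we mean the affine coupling flow of [1] followed by this projection.

Let $P_\mu$ and $Q_\mu$ be the laws of $\mathbf V^\top\mathbf u_\mu$ and $\phi(\mu,z)$, and let $r_\mu=\mathbb E\|\mathbf u_\mu-\mathbf V\mathbf V^\top\mathbf u_\mu\|$. Then
$$\max\{r_\mu,\mathcal W_1(P_\mu,Q_\mu)\}\le\mathcal W_1(\mathbf u_\mu,\Phi(\mu,z))\le r_\mu+\mathcal W_1(P_\mu,Q_\mu).\tag{1}$$
The upper bound is [1, Lemma 1]. The lower bound holds because $\mathbf V^\top$ and the distance from the range of $\mathbf V$ are 1-Lipschitz.

Fix $0<q\le n$ and $A\ge3^n$. The surrogate has *effective dimension $q$* at tolerance $\varepsilon$ if the following holds.

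> **(H)** For every $\mu$ and every $h\in[\varepsilon,1]$, some union of at most $Ah^{-q}$ balls of radius $h$ has $Q_\mu$-mass at least $1-\varepsilon^2$.

This condition involves only the surrogate, and it always holds with $q=n$.

### 2.1 Certificates and their effectivity

A test set consists of independent draws $\mu_1,\dots,\mu_m$ from $\xi$ and, for each $i$, independent replicates $\mathbf u_{i1},\dots,\mathbf u_{i\ell}$ of $\mathbf u_{\mu_i}$. A *certificate* at tolerance $\varepsilon$ is a possibly randomized rule that knows $\Phi$ and $\xi$, reads the test set, and accepts or rejects.

- It is *reliable* if it accepts with probability at most $1/10$ for every truth with $\mathrm{AWD}\ge\varepsilon$.
- It has *effectivity* $E\ge1$ if it accepts with probability at least $9/10$ for every truth with $\mathrm{AWD}\le\varepsilon/E$.

Let $\mathrm{Eff}(\Phi)$ be the infimum of the effectivities of reliable certificates, with $\inf\emptyset=\infty$. Let $\mathrm{Eff}^*$ be its supremum over all surrogates satisfying (H). Both depend on $\varepsilon$, $m$ and $\ell$.

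**Remark 1 (Confidence level).** A majority vote over $O(\log(1/\alpha))$ independent test sets replaces $1/10$ by any $\alpha>0$.

## 3 The multiscale certification approach

### 3.1 Theoretical rationale

We begin with test sets that are not nested. Let $z'$ be an independent copy of $z$.

**Proposition 1.** *If $\ell=1$ and $\varepsilon<\int_{\mathcal P}\mathbb E\|\phi(\mu,z)-\phi(\mu,z')\|\,\xi(\mu)d\mu$, then $\mathrm{Eff}(\Phi)=\infty$ for every $m$.*

*Proof.* See Appendix B. ∎

Thus no statistic of such a test set, including the likelihood and the projection error, can certify even an exact surrogate below its own spread. To describe nested test sets, put
$$S=m\ell^2\varepsilon^{\max\{q,4\}},\qquad\kappa=\min\{\ell,\log(3+S)\},\qquad\Lambda=\frac1{\varepsilon^q\ell\kappa}.$$

**Theorem 1.** *Let $4<q\le n$. There are $c,C,\varepsilon_0>0$, depending only on $n,q,A$, such that the following holds for all $\varepsilon\le\varepsilon_0$ and all $m,\ell,N_h$.*

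*(i) If $\ell=1$, or $m\varepsilon\le c$, or $S\le c$, then $\mathrm{Eff}^*=\infty$.*

*(ii) If $\ell\ge2$, $m\varepsilon\ge C$ and $S\ge C$, then*
$$c\,\big(1+\Lambda^{1-1/n}\big)\le\mathrm{Eff}^*\le C\,\big(\log(2\kappa)+\Lambda^{1-1/n}\big).$$

*(iii) If $q=n$, then (i) and (ii) hold with $\mathrm{Eff}(\Phi)$ in place of $\mathrm{Eff}^*$ for every POD-CNF $\Phi$. In this case $c$ and $\varepsilon_0$ also depend on $\Phi$.*

**Theorem 2.** *Let $q\le4$. Then statement (i) of Theorem 1 still holds. Put*
$$\mathsf L=\log(1/\varepsilon),\qquad\mathcal E=1+(\varepsilon^2\ell\kappa)^{-1/2}+\Lambda^{1-1/n}.$$
*If $\varepsilon\le\varepsilon_0$, $\ell\ge2$, $m\varepsilon\ge C$ and $S\ge C\mathsf L^{16}$, then $c\,\mathcal E/\mathsf L\le\mathrm{Eff}^*\le C\,\mathsf L^2\mathcal E$. The constants depend only on $n,q,A$.*

*Proof.* See Appendix A for the upper bounds and Appendix B for the lower bounds. ∎

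**Polynomial statistics: idea and motivation.** Averaging over parameter values removes variance but not bias. Hence we should use statistics whose *mean* measures the local discrepancy accurately, and accept as much variance as $m$ allows. With $\ell$ replicates, this mean is a polynomial of degree $\ell$ in the true law. The next lemma gives the required trade-off for the mass of a single set.

**Lemma 1.** *Let $\ell\ge2$, $1\le\kappa_0\le\ell$ and $p\in[0,1]$. Set*
$$a=\frac1{\ell\kappa_0},\qquad\rho=\sqrt{ap}+a,\qquad\psi_p(y)=\frac{y^2}{\rho+|y|}.$$
*There is an explicit function $\chi_p:\{0,\dots,\ell\}\to\mathbb R$ such that, for all $x\in[0,1]$ and $N\sim\mathrm{Bin}(\ell,x)$,*
$$\psi_p(x-p)\le\mathbb E\chi_p(N)\le C\psi_p(x-p),\qquad\operatorname{Var}\chi_p(N)\le e^{C\kappa_0}\Big(\rho\,\psi_p(x-p)+\frac{p^2}{\ell^2\rho^2}\Big),$$
*where $C$ is an absolute constant.*

*Proof.* See Appendix A. ∎

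### 3.2 Practical implementation

The certificate has three steps. We treat probabilities under $Q_\mu$ as known, since they require no full order solves. The constants $c_0$ and $C_1$ are fixed in Appendix A, and $C_n=1+\sqrt n$.

**Step 1: random grids.** Choose $\tau=2^{-J}\in(c_0\varepsilon/2,c_0\varepsilon]$, and let $h_j=2^{-j}$ for $0\le j\le J$. For each $\mu_i$ draw an independent uniform shift $\vartheta_i\in[0,1]^n$. Let $\mathcal D_j$ be the partition of $\mathbb R^n$ into the cubes $\vartheta_i+h_j(k+[0,1)^n)$, $k\in\mathbb Z^n$. Let $\pi_j$ map each point to the center of its cube, and put $\pi_{-1}\equiv0$. We suppress the dependence on $i$.

By (H), there is $A'=A'(n,q,A,c_0)$ such that the $M_j=\lceil A'h_j^{-q}\rceil$ cubes of largest $Q_{\mu_i}$-mass carry mass at least $1-\varepsilon^2$. Call this family $\mathcal T_j$.

**Step 2: POD tail and coarse scales.** Let $j_0$ be the largest index in $\{-1,\dots,J\}$ such that $\sum_{0\le j\le j_0}h_j\sqrt{M_j/\ell}\le\tau$. Let $\hat P_i$ be the empirical law of $\mathbf V^\top\mathbf u_{i1},\dots,\mathbf V^\top\mathbf u_{i\ell}$. Writing $\pi P$ for a push-forward, set
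$$X_i=\frac1\ell\sum_{k}\|\mathbf u_{ik}-\mathbf V\mathbf V^\top\mathbf u_{ik}\|+\mathcal W_1(\pi_{j_0}\hat P_i,\pi_{j_0}Q_{\mu_i}).$$

**Step 3: fine scales.** Use Lemma 1 with $\kappa_0=\max\{1,\kappa/(8C_1)\}$. Set
$$t_j=(\tau/h_j)^{1+(q-4)/8}\quad\text{if }q>4,\qquad t_j=\frac{\tau}{(J+1)h_j}\quad\text{if }q\le4 .$$
For $I\in\mathcal T_j$, let $p_I=Q_{\mu_i}(I)$, $\rho_I=\sqrt{ap_I}+a$ and $N_I=\ell\hat P_i(I)$. Let $I^s$ be the closed $s$-neighborhood of $I$. Define
$$\beta_I=\sup_{s\ge h_j}\frac{h_j}s\min\Big\{1,\frac{Q_{\mu_i}(I^s)}a\Big\},\qquad w_I=t_j\Big(p_I+\frac1{M_j}+\frac{\beta_I}{\sum_{I'\in\mathcal T_j}\beta_{I'}}\Big),\qquad b_I=1+\frac{\rho_I}{w_I}.$$
Finally, compute
$$T_j=\frac1m\sum_{i=1}^m\sum_{I\in\mathcal T_j}b_I\,\chi_{p_I}(N_I),\qquad\Delta=\frac1m\sum_{i=1}^mX_i+4C_n\sum_{j_0<j\le J}h_jT_j .$$
The surrogate is accepted if and only if $\Delta\le\varepsilon/8$.

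## 4 Application to the design of test sets

**Corollary 1.** *Let $q>4$ and let $\varepsilon$ be small.*

*(a) The least number $m\ell$ of full order solves for which $\mathrm{Eff}^*<\infty$ is of order $\varepsilon^{-(q+1)/2}$.*

*(b) Fix $\ell\ge2$ and a POD-CNF $\Phi$ with $n\ge5$. Then $\mathrm{Eff}(\Phi)\asymp\varepsilon^{1-n}$ for all $m\ge C\varepsilon^{-n}$. Thus a true error $\delta$ guarantees acceptance at a tolerance of order $\delta^{1/n}$, and at no smaller order.*

*(c) However large $m$ is, bounded $\mathrm{Eff}^*$ requires $\ell\gtrsim\varepsilon^{-q/2}$. For large enough $m$, this many replicates give $\mathrm{Eff}^*=O(\log(1/\varepsilon))$.*

*(d) If $m\ge C/\varepsilon$ is polynomial in $1/\varepsilon$, bounded $\mathrm{Eff}^*$ requires $\ell\gtrsim\varepsilon^{-q}/\log(1/\varepsilon)$. This many replicates give $\mathrm{Eff}^*=O(\log\log(1/\varepsilon))$.*

*Proof.* For (a), Theorem 1(i) forces $(m\ell)^2=m\cdot m\ell^2\gtrsim\varepsilon^{-q-1}$. By (ii), this order is attained with $m\asymp\varepsilon^{-1}$ and $\ell\asymp\varepsilon^{-(q-1)/2}$. In (b), $\kappa\asymp1$. In (c), $\kappa\le\ell$, with equality for large $m$. In (d), $\kappa\lesssim\log(1/\varepsilon)$ whenever $\ell\le\varepsilon^{-q}$, and this order is attained at the stated $\ell$. ∎

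## 5 Conclusions

A probabilistic surrogate can be certified with no knowledge of the governing equations, provided that experiments can be repeated. The size of the test set is governed by the effective dimension of the surrogate, and the mesh plays no role. Some limitations remain.

- We do not know whether the term $\log(2\kappa)$ in Theorem 1 is necessary. It has no effect when $\ell$ is bounded or $\Lambda\ge\log^2(2\kappa)$. The logarithms in Theorem 2 have not been optimized.
- A *known* modulus of continuity in $\mu$ would let nearby parameters act as approximate replicates, and our lower bounds do not cover that case. Continuity alone does not help (Remark B.1).
- The constants grow with $n$, and we have not tested the certificate numerically.

## A Proofs of the upper bounds

**Proof of Lemma 1.** Let $D=a^{-1/2}\le\ell$ and $k=\max\{1,\lfloor D/2\rfloor\}$. Then $D/4\le k\le D$ and $k\le\ell/2$. Put $F(x)=1/(\rho+|x-p|)$.

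*Step 1: a polynomial comparable to $F$.* Let $x=\sin^2\theta$ and $x'=\sin^2\theta'$, and let $\|\cdot\|$ denote the distance from $\pi\mathbb Z$. We have
$$|x'-x|\le2\sqrt x\,\|\theta-\theta'\|+\|\theta-\theta'\|^2 .$$
Both $\sqrt{ax}$ and $a$ are at most $\rho+|x-p|$. By symmetry in $x$ and $x'$, it follows that
$$(1+D\|\theta-\theta'\|)^{-2}\le F(x')/F(x)\le(1+D\|\theta-\theta'\|)^2.\tag{2}$$

Let $\mathcal J(\theta)=c_k(\sin k\theta/\sin\theta)^4$ be the Jackson kernel of integral one on $\mathbb R/\pi\mathbb Z$, so that $c_k\asymp k^{-3}$. For complex $\zeta$,
$$|\mathcal J(\zeta)|\le Ck\,(1+k\|\operatorname{Re}\zeta\|)^{-4}e^{4k|\operatorname{Im}\zeta|}.$$
The convolution of $F(\sin^2\cdot)$ with $\mathcal J$ equals $H(\sin^2\theta)$ for a polynomial $H$ of degree at most $2k-2\le\ell-2$. By (2),
$$cF\le H\le CF\ \text{ on }[0,1],\qquad|H(\sin^2(\theta+\zeta))|\le CF(x)e^{6D|\zeta|}.\tag{3}$$

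*Step 2: its Taylor coefficients.* Fix $x\in(0,1)$ and put $v=x(1-x)$. For nonreal $x'$, let
$$\zeta=\int_x^{x'}\frac{ds}{2\sqrt{s(1-s)}}$$
along the segment. Taking $\theta\in(0,\pi/2)$, we have $\sin^2(\theta+\zeta)=x'$. Now
$$|s(1-s)|^{-1/2}\le\sqrt2\,\big(|s|^{-1/2}+|1-s|^{-1/2}\big),\qquad\int_0^R|x-r|^{-1/2}dr\le\frac{4R}{\sqrt x},$$
and the same holds with $1-x$ in place of $x$. Hence $|\zeta|\le C|x'-x|/\sqrt v$. By (3) and continuity,
$$|H(x')|\le CF(x)\exp\big(CD|x'-x|/\sqrt v\big)\qquad\text{for all }x'\in\mathbb C .$$
Let $H_i=H^{(i)}(x)/i!$. Cauchy's estimate on the circle of radius $i\sqrt v/D$ gives, with $0^0=1$,
$$H_i^2v^i\le CF(x)^2\,(C\ell\kappa_0)^i\,i^{-2i}.\tag{4}$$

*Step 3: the statistic.* Put $g(x)=C'\int_p^x(s-p)H(s)\,ds$ and $y=x-p$. The integral $\int_0^{|y|}s(\rho+s)^{-1}ds$ lies between $\psi_p(y)/2$ and $\psi_p(y)$. So, by (3), a suitable absolute $C'$ gives $\psi_p(y)\le g(x)\le C\psi_p(y)$. Since $\deg g\le\ell$, we can define $\chi_p$ by
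$$g(x)=\sum_{N=0}^\ell\chi_p(N)\binom\ell Nx^N(1-x)^{\ell-N}.$$
This proves the claim about the mean.

Write $N=B_1+\dots+B_\ell$ with independent Bernoulli variables, and expand $\chi_p(N)=\sum_U\alpha_{|U|}\prod_{i\in U}(B_i-x)$. Taking means under a different success probability shows that $\binom\ell j\alpha_j=g_j$, where $g_j=g^{(j)}(x)/j!$. Thus, with $H_{-1}=0$,
$$\operatorname{Var}\chi_p(N)=\sum_{j=1}^\ell\binom\ell j^{-1}g_j^2v^j,\qquad jg_j=C'(yH_{j-1}+H_{j-2}).$$
For $j\in\{i+1,i+2\}$, inequality (4) and $\binom\ell j\ge(\ell/j)^j$ give
$$\binom\ell j^{-1}H_i^2v^j\le CF(x)^2\,(v/\ell)^{j-i}\,\frac{(C\kappa_0)^i}{i!}.$$
Therefore $\operatorname{Var}\chi_p(N)\le e^{C\kappa_0}F(x)^2(y^2v/\ell+v^2/\ell^2)$.

Finally, $v\le p+|y|$, $ap\le\rho^2$ and $a\le\rho$. These imply
$$F(x)^2\,\frac{y^2v}\ell\le\kappa_0\rho\,\psi_p(y),\qquad F(x)^2\,\frac{v^2}{\ell^2}\le\frac{2p^2}{\ell^2\rho^2}+2\kappa_0^2\rho\,\psi_p(y).$$
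This proves the variance bound. For $x\in\{0,1\}$ the variance is zero. ∎

**Lemma A.1.** *Let $N_I$ be the counts of $\ell$ independent, identically distributed samples in finitely many disjoint sets $I$. For arbitrary functions $f_I$,*
$$\operatorname{Var}\sum_If_I(N_I)\le2\sum_I\operatorname{Var}f_I(N_I).$$

*Proof.* We may assume that the sets form a partition with masses $x_I\in(0,1)$. For one sample,
$$\operatorname{Var}\sum_I\alpha_I\mathbf 1_I=\tfrac12\sum_{I\ne I'}x_Ix_{I'}(\alpha_I-\alpha_{I'})^2\le2\sum_I\alpha_I^2x_I(1-x_I).$$
So the correlation matrix $R$ of the indicators satisfies $R\preceq2\,\mathrm{Id}$. By the Schur product theorem, so do all its positive entrywise integer powers.

Expand each $f_I(N_I)$ in products of standardized indicators of $I$, indexed by subsets $U$ of the samples. Terms with different $U$ are orthogonal. For fixed $U\ne\emptyset$, the Gram matrix of the products is the entrywise power $R^{\circ|U|}$. Summing over $U$ proves the claim. ∎

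The next lemma says that gathering mass in a cube is expensive when little mass lies nearby.

**Lemma A.2.** *Fix $\mu$ and $j$. Write $h=h_j$, $M=M_j$ and $y_I=P_\mu(I)-Q_\mu(I)$. Then*
$$a\sum_{I\in\mathcal T_j}\beta_I\le C(aM)^{1-1/n},\qquad\mathbb E_\vartheta\sum_{I\in\mathcal T_j}\frac{h\,\psi_{p_I}(y_I)}{\beta_I}\le8\sqrt n\,\mathcal W_1(P_\mu,Q_\mu).$$

*Proof.* For $s\ge h$, each point lies in at most $C(s/h)^n$ of the sets $I^s$. Splitting the supremum in $\beta_I$ dyadically gives
$$a\sum_I\beta_I\le\sum_{k\ge0}2^{-k}\min\{aM,C2^{kn}\}\le C(aM)^{1-1/n},$$
where we used $n\ge2$.

Let $\gamma$ be an optimal coupling of $x\sim Q_\mu$ and $x'\sim P_\mu$. Let $\Gamma_I$ be the set of pairs with exactly one endpoint in $I$, and put $Y=\gamma(\Gamma_I)\ge|y_I|$. Suppose $Y>0$. Let $s$ be a median of $|x-x'|$ on $\Gamma_I$, and let $s'=\max\{s,h\}$.

Every pair in $\Gamma_I$ of length at most $s$ has $x\in I^{s'}$. Hence $Y\le2Q_\mu(I^{s'})$, and
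$$\psi_{p_I}(y_I)\le Y\min\{1,Y/a\}\le2Y\beta_I\,s'/h .$$
At least half of the mass of $\Gamma_I$ has length at least $s$. Therefore
$$h\,\psi_{p_I}(y_I)/\beta_I\le4\int_{\Gamma_I}\max\{|x-x'|,h\}\,d\gamma .$$
A pair lies in at most two of the sets $\Gamma_I$, and only if the grid separates it. This happens with probability at most $\min\{1,\sqrt n\,|x-x'|/h\}$. Summing over $I$ and averaging over the shift completes the proof. ∎

**Proof of the upper bounds in Theorems 1 and 2.** Take $\varepsilon_0$ so small that $\varepsilon^2\le\tau$. Note that $t_j\le1$ and $\sum_jh_jt_j\le C(q)\tau$. Let $G_j\ge0$ be the conditional mean of $T_j$ given all the $\mu_i$ and $\vartheta_i$. Sums over $j$ range over $j_0<j\le J$ unless stated otherwise, and bars denote averages over $i$.

*Step 1: concentration.* Fix $j$, and write $t=t_j$, $M=M_j$ and $S_j=m\ell^2t^4/M$. Since $w_I\ge t(p_I+1/M)$ and $a\le1/\ell$,
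$$b_I\rho_I\le\frac2{\sqrt\ell}+\frac2{\ell t}+\frac{2M}{\ell^2t},\qquad\sum_{I\in\mathcal T_j}\frac{b_I^2p_I^2}{\ell^2\rho_I^2}\le\frac{2\kappa_0}\ell+\frac{2M}{\ell^2t^2}.$$
If $S_j\ge1$, each of
$$\frac1{m\sqrt\ell\,t},\qquad\frac1{m\ell t^2},\qquad\frac M{m\ell^2t^4}$$
is at most $S_j^{-1/4}$. Lemmas 1 and A.1 then bound the conditional variance of $T_j$ by
$$e^{C_1\kappa_0}S_j^{-1/4}(tG_j+t^2),$$
for an absolute constant $C_1\ge1$. This defines $C_1$. By the choice of $\kappa_0$, we have $e^{C_1\kappa_0}\le CS^{1/8}$.

If $q>4$, then $S_j\ge cS\,2^{(J-j)(q-4)/2}$. If $q\le4$, then $S_j\ge cS/\mathsf L^4$. By Chebyshev's inequality, the event
$$|T_j-G_j|\le(G_j+t_j)/2\quad\text{for all }j\tag{5}$$
fails with probability at most $CS^{-1/8}$ in the first case and $C\mathsf L^2S^{-1/8}$ in the second. Under the hypotheses on $S$, this is at most $1/20$ for every truth.

*Step 2: reliability.* Let $f$ be 1-Lipschitz. Then $f\circ\pi_j-f\circ\pi_{j-1}$ is constant on the cubes of $\mathcal D_j$ and bounded by $C_nh_j$ on the unit ball. By Kantorovich duality, for laws $P,Q$ on the ball and $-1\le k\le k'\le J$,
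$$\mathcal W_1(\pi_{k'}P,\pi_{k'}Q)\le\mathcal W_1(\pi_kP,\pi_kQ)+C_n\sum_{k<j\le k'}h_j\sum_{I\in\mathcal D_j}|P(I)-Q(I)|.\tag{6}$$
Also $\mathcal W_1(P,Q)\le\mathcal W_1(\pi_JP,\pi_JQ)+C_n\tau$. Define
$$Z_i=X_i+C_n\sum_jh_j\sum_{I\in\mathcal D_j}|y_I|,$$
with $y_I$ evaluated at $\mu_i$. These variables are independent, identically distributed, nonnegative, and bounded by a constant depending on $n$. By (1), (6) and convexity of $\mathcal W_1$, we have $\mathbb EZ_i\ge\mathrm{AWD}-C_n\tau$.

Suppose that $\mathrm{AWD}\ge\varepsilon$, and take $c_0\le1/(2C_n)$. Since $\operatorname{Var}Z_i\le C\,\mathbb EZ_i$, we have $\bar Z\ge\varepsilon/4$ except with probability $C/(m\varepsilon)\le1/20$.

If $|y_I|>w_I$, then $|y_I|\le b_I\psi_{p_I}(y_I)$. Moreover $\sum_{\mathcal T_j}w_I\le3t_j$. Hence
$$\sum_{I\in\mathcal D_j}|y_I|=2\sum_{I\in\mathcal D_j}(y_I)_-\le2\Big(\varepsilon^2+3t_j+\sum_{I\in\mathcal T_j}b_I\psi_{p_I}(y_I)\Big).$$
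By Lemma 1, the average over $i$ of the last sum is at most $G_j$. On the event (5), $G_j\le2T_j+t_j$. Thus $\bar Z\le\Delta+C_2\tau$, where $C_2$ depends only on $n$ and $q$. If $c_0<1/(8C_2)$, then $\Delta>\varepsilon/8$ with probability at least $9/10$.

*Step 3: effectivity.* Couple the projected replicates optimally with independent samples of $Q_{\mu_i}$, and let $\hat Q_i$ be the empirical law of the latter. We have
$$\mathbb E_\vartheta|\pi_jx-\pi_jx'|\le\sqrt n\,|x-x'|,\qquad\mathbb E\sum_{I\in\mathcal D_j}|\hat Q_i(I)-Q_{\mu_i}(I)|\le\sqrt{M_j/\ell}+2\varepsilon^2 .$$
Use (1), then (6) with $k=-1$ and $k'=j_0$, and then the definition of $j_0$. This gives $\mathbb EX_i\le C_n\mathrm{AWD}+5C_n\tau$.

Next, $w_I\ge t_j\sqrt{p_I/M_j}$, $w_I\ge t_j\beta_I/\sum\beta_{I'}$ and $\beta_I\le1$. The first part of Lemma A.2 therefore gives
$$b_I\le\frac{B_j}{\beta_I},\qquad B_j=1+\frac{(aM_j)^{1/2}+C(aM_j)^{1-1/n}}{t_j}.$$
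By Lemma 1 and the second part of Lemma A.2, $\mathbb E[h_jG_j]\le CB_j\,\mathrm{AWD}$.

On the event (5), $\Delta$ is at most the nonnegative variable $\bar X+6C_n\sum_jh_j(G_j+t_j)$. The mean of this variable is at most
$$C_3\tau+C\Big(1+\sum_jB_j\Big)\mathrm{AWD},$$
where $C_3$ depends only on $n$ and $q$. Fix $c_0$ so that also $C_3c_0\le1/400$. If the second term is at most $\varepsilon/400$, Markov's inequality bounds the rejection probability by $1/25+1/20<1/10$. Hence
$$\mathrm{Eff}(\Phi)\le C\Big(1+\sum_jB_j\Big).$$

*Step 4: summing over scales.* We have $aM_j\le C\Lambda\,2^{-(J-j)q}$.

Let $q>4$. Since $q(1-1/n)\ge q/2>1+(q-4)/8$, a geometric sum gives
$$\sum_jB_j\le J-j_0+C\big(1+\Lambda^{1-1/n}\big).$$
If $j_0<J$, maximality of $j_0$ gives $h_{j_0+1}^{1-q/2}\ge c\tau\sqrt\ell$. Therefore
$$J-j_0\le C\log(2+\varepsilon^{-q}/\ell)=C\log(2+\kappa\Lambda)\le C\big(\log(2\kappa)+\Lambda^{1-1/n}\big).$$
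This proves the upper bound of Theorem 1.

Let $q\le4$. Then
$$B_j\le1+C\mathsf L\,\frac{h_j}\varepsilon\Big[(ah_j^{-q})^{1/2}+(ah_j^{-q})^{1-1/n}\Big].$$
Each term is a power of $h_j$, so it is largest at $h_j=1$ or $h_j=\tau$. Thus $B_j\le C\mathsf L\mathcal E$. There are $O(\mathsf L)$ scales, which proves the upper bound of Theorem 2. ∎

## B Proofs of the lower bounds

Auxiliary notation is local to this appendix. All truths are supported in the range of $\mathbf V$, and we identify them with their reduced laws. The first lemma is a version of the device used in [4].

**Lemma B.1.** *Let $P^0,P^1$ be random truths with $\mathbb E\,\mathrm{AWD}(P^0)<\delta$ and $\mathbb E\,\mathrm{AWD}(P^1)>\varepsilon$. For $b=0,1$, let $\mathcal L_b$ be the law of the test set when a fresh copy of $P^b$ is drawn for each $\mu_i$. If $\mathrm{TV}(\mathcal L_0,\mathcal L_1)\le1/2$, then $\mathrm{Eff}(\Phi)\ge\varepsilon/\delta$. In particular, $\mathrm{Eff}(\Phi)=\infty$ if also $P^0=Q$.*

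*Proof.* Split $\mathcal P$ into $R$ sets of equal mass, and use an independent copy of $P^b$ on each. The AWD of the resulting truth has mean $\mathbb E\,\mathrm{AWD}(P^b)$ and variance at most $4/R$. With probability at least $1-m^2/R$, the $\mu_i$ lie in distinct sets, and then they see independent copies.

Let $R\to\infty$. A reliable certificate of effectivity less than $\varepsilon/\delta$ would accept with probability at least $9/10$ under $\mathcal L_0$ and at most $1/10$ under $\mathcal L_1$. This contradicts the bound on the total variation. ∎

**Remark B.1.** Suppose that $P^0$ and $P^1$ are $\mathcal W_1$-continuous in $\mu$. We can mix the copies using a continuous partition of unity that agrees with the $R$ indicators outside a set of arbitrarily small mass. The lemma therefore remains true when only continuous truths are admitted.

**Proof of Proposition 1.** Take $P^0=Q$ and $P^1_\mu=\delta_{\phi(\mu,z')}$ with $z'$ random. When $\ell=1$, we have $\mathcal L_0=\mathcal L_1$, and Lemma B.1 applies. ∎

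We need a quantitative form of Lorentz's theorem on incomplete polynomials [19]. Its sharp threshold $\lambda=(k/D)^2$ matters, because the lemma is applied at an unbounded number of scales.

**Lemma B.2.** *Let $f$ be a polynomial of degree at most $D$, divisible by $\lambda^k$, with $|f|\le1$ on $[0,1]$. If $t,\lambda>0$ and $\lambda\cosh^2t<1$, then*
$$|f(\lambda)|\le\exp\Big(-2kt+\frac{2D\sqrt\lambda\,\sinh t}{\sqrt{1-\lambda\cosh^2t}}\Big).$$

*Proof.* Write $f=\lambda^kf_1$, and put $Y(x_1,x_2)=(x_1+ix_2)^{2k}f_1(x_1^2+x_2^2)$. This polynomial has degree at most $2D$ and is bounded by one on the real unit disc. Also
$$Y(\sqrt\lambda\cosh t,\,-i\sqrt\lambda\sinh t)=e^{2kt}f(\lambda).$$
By Bernstein's growth inequality, a polynomial of degree $2D$ bounded by one on $[-L,L]$ is at most $e^{2D|y|/L}$ in modulus at $iy$. Apply this on the chord $x_1=\sqrt\lambda\cosh t$. ∎

Let $\Sigma_d$ be the simplex of probability vectors on $\{1,\dots,d\}$. A *pair of size $d$* consists of two probability measures $\Pi_0,\Pi_1$ on $\Sigma_d$. We use four notions.

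- The pair has *order $k$* if $\Pi_0$ and $\Pi_1$ agree on all polynomials of degree at most $k$.
- Its *cost* is the $\Pi_0$-mean of the Wasserstein distance from the uniform vector, for the metric $|i-i'|^{1/n}$.
- Its *vacancy* is the $\Pi_1$-mean of the fraction of zero coordinates.
- Its *visibility* is the least $v$ such that $|\int F\,d(\Pi_1-\Pi_0)|\le vD^4\sup_{\Sigma_d}|F|$ for all $D\ge1$ and all polynomials $F$ of degree at most $D$.

The *basic pair* has size 2, with $\Pi_0=\delta_{(1/2,1/2)}$ and $\Pi_1=\frac12(\delta_{(1,0)}+\delta_{(0,1)})$. It has order 1, cost 0 and vacancy $1/2$.

**Lemma B.3.** *There are absolute constants $k_*,c,C>0$ with the following property. For each integer $k\ge k_*$ there is an integer $K(k)\le Ck^2$ such that, for every even $d\ge4$, there is a pair of size $dK(k)$ and order $k$ with*
$$\text{cost}\le Cd^{1/n-1},\qquad\text{vacancy}\ge c,\qquad\text{visibility}\le Ck^2/d .$$

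*Proof.* We alternate two operations.

*Concatenation.* Place $K\ge2$ independent draws from $\Pi_b$ side by side, each with mass $1/K$. This multiplies the size by $K$, preserves the vacancy, and does not increase the cost.

Let $F$ have degree at most $D$ and be bounded by one on the larger simplex. Replace the blocks one at a time. The difference of the two integrals of $F$ is then a sum of $K$ averages of quantities $f(1/K)$, where
$$f(\lambda)=\int F\big(\lambda x,(1-\lambda)x'\big)\,d(\Pi_1-\Pi_0)(x)\tag{7}$$
and $x'$ is a probability vector on the other blocks. Suppose that the original pair has order $k'$ and visibility $v$. Then $\deg f\le D$ and $|f|\le vD^4$ on $[0,1]$. Moreover $f$ is divisible by $\lambda^{k'+1}$, because the terms of degree $j$ in $x$ carry the factor $\lambda^j$. In particular, the new visibility is at most $Kv$.

*Correction.* Suppose that $\Pi_1-\Pi_0$ has norm at most $\nu$ as a functional on the polynomials of degree at most $D$, with the supremum norm. By the Hahn–Banach theorem, it agrees on them with a signed measure $\sigma_+-\sigma_-$ of total variation at most $\nu$. Constants are annihilated, so $\sigma_+$ and $\sigma_-$ have the same mass $s\le\nu/2$. The pair
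$$\frac{\Pi_0+\sigma_+}{1+s},\qquad\frac{\Pi_1+\sigma_-}{1+s}$$
has order $D$. The cost grows by at most $\nu\cdot(\text{size})^{1/n}$ and the visibility by at most $\nu$. The vacancy is divided by at most $1+\nu$.

*The scales.* Take $k_*$ large. Starting from $k$, take rounded square roots until the result is at most $k_*^2$. This gives integers $k_0<\dots<k_R=k$ with
$$k_{r-1}=\lceil\sqrt{k_r}\,\rceil,\qquad k_*\le k_0\le k_*^2 .$$

First concatenate $d/2$ basic pairs. In (7), $f$ is divisible by $\lambda^2$ and bounded by 2. Markov's polynomial inequality, applied twice, gives $|f(\lambda)|\le4D^4\lambda^2$. So the visibility is at most $8/d$. Correct this pair to order $k_0$, with $\nu_0=8k_0^4/d$. The result has size $d$, cost at most $Cd^{1/n-1}$, vacancy at least $c$, and visibility at most $v_0=C/d$.

For $r=1,\dots,R$, put $t=k_{r-1}^{-1/4}$ and
$$K_r=\big\lceil(1+3t^2)^2\,k_r^2/k_{r-1}^2\big\rceil .$$
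Concatenate $K_r$ copies of the current pair, and then correct to order $k_r$.

To bound this correction, take $\lambda=1/K_r$ in Lemma B.2. We have $\lambda\le4t^8$ and $k_r\sqrt\lambda\le k_{r-1}/(1+3t^2)$. For large $k_*$, also $\sinh t\,(1-\lambda\cosh^2t)^{-1/2}\le t(1+t^2)$. The exponent in Lemma B.2 is therefore at most
$$-2k_{r-1}t\Big(1-\frac{1+t^2}{1+3t^2}\Big)\le-2k_{r-1}^{1/4}\le-2k_r^{1/8}.$$
Put $\eta_r=k_r^4\exp(-2k_r^{1/8})$. The correction can thus be made with $\nu_r=K_rv_{r-1}\eta_r$, and the new visibility is at most $v_r=K_rv_{r-1}(1+\eta_r)$.

The $k_r$ grow at least geometrically, and $K_r\le(1+Ck_{r-1}^{-1/2})\,k_r^2/k_{r-1}^2$. Hence $K_1\cdots K_r\le Ck_r^2$. Also $\sum_rk_r^4\eta_r\le C$. It follows that
$$v_r\le Ck_r^2/d,\qquad\nu_r\le Ck_r^2\eta_r/d .$$
The total added cost is at most $\sum_r\nu_r(Ck_r^2d)^{1/n}\le Cd^{1/n-1}$. The vacancy stays bounded below because $\sum_r\nu_r\le C$. Take $K(k)=K_1\cdots K_R$. ∎

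**Proposition B.1.** *Let $0<q\le n$. Suppose that $Q_\mu\ge\omega U$ for every $\mu$, where $U$ is the uniform law on a cube of side $L$ in the unit ball, and that $\omega L=\omega_0\varepsilon^{1-q/n}$. Put*
$$S'=m\ell^2\varepsilon^q,\qquad\kappa'=\min\{\ell,\log(3+S')\},\qquad\Lambda'=(\varepsilon^q\ell\kappa')^{-1}.$$
*There are $c,\varepsilon_0>0$, depending only on $n,q,\omega_0$, such that for $\varepsilon\le\varepsilon_0$ we have $\mathrm{Eff}(\Phi)\ge c\,(\Lambda')^{1-1/n}$. Moreover, $\mathrm{Eff}(\Phi)=\infty$ if $\ell=1$ or $S'\le c$.*

*Proof.* *Step 1: geometry.* The Peano curve [20] maps $[0,1]$ onto the cube and sends Lebesgue measure to $U$. It is $1/n$-Hölder with constant $CL$. It maps the intervals $[i3^{-nj},(i+1)3^{-nj}]$ onto the distinct triadic subcubes of side $3^{-j}L$.

Split $[0,1]$ into $M$ equal intervals, and let $U_1,\dots,U_M$ be the images of their uniform laws. For $x\in\Sigma_M$, define the truth
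$$P_\mu^x=Q_\mu+\omega\Big(\sum_ix_iU_i-U\Big).$$
Let $W(x)$ be the Wasserstein distance of $x$ from the uniform vector for the metric $|i-i'|^{1/n}$. Let $Z(x)$ be the fraction of zero coordinates of $x$. Then
$$c\,\omega LM^{-1/n}Z(x)\le\mathcal W_1(P^x_\mu,Q_\mu)\le C\,\omega LM^{-1/n}W(x).\tag{8}$$

The upper bound follows from the Hölder property. For the lower bound, each interval with $x_i=0$ contains a subinterval mapped onto a triadic cube of side at least $cLM^{-1/n}$. The interiors of these cubes are disjoint and carry no mass under $\sum_ix_iU_i$. Test against the distance from the complement of the union of these interiors.

Draw $x$ by concatenating $g$ independent copies of a pair, which we call *groups*. This gives random truths $P^0$ and $P^1$. The pairs used below have vacancy bounded below by an absolute constant. By (8), there is $M_0\asymp\varepsilon^{-q}$ such that $\mathbb E\,\mathrm{AWD}(P^1)>\varepsilon$ whenever $M\le M_0$.

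The $\ell$ replicates can be simulated from $\ell$ indices drawn from $x$. Given an index $i$, sample from $U_i$ with probability $\omega$, and otherwise from the normalization of $Q_\mu-\omega U$. So it suffices to bound the total variation between the laws of the indices.

*Step 2: impossibility.* Use the basic pair with $g=\lfloor M_0/2\rfloor$. Then $P^0=Q$. The indices have the same law under both hypotheses unless two replicates of one parameter fall in the same group. Hence
$$\mathrm{TV}(\mathcal L_0,\mathcal L_1)\le m\binom\ell2\Big/g .$$
This is zero for $\ell=1$, and it is at most $CS'$ in general. Apply Lemma B.1.

*Step 3: effectivity.* Since $\mathrm{Eff}\ge1$, we may assume that $\Lambda'$ exceeds a large constant. Let $\bar k=\lceil C_4\log(3+S')\rceil$, where $C_4\ge k_*$ is chosen below.

- If $\ell\le\bar k$, take $k=\max\{\ell,k_*\}$ and $g=1$.
- If $\ell>\bar k$, take $k=\bar k$ and $g=\lceil10\ell/k\rceil\le11\ell/k$.

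In both cases $gK(k)\le C\ell\kappa'$. Use the pair of Lemma B.3, with $d$ the largest even integer such that $M=gdK(k)\le M_0$. Then $d\ge\max\{4,c\Lambda'\}$ and $M\ge M_0/2$. By (8),
$$\mathbb E\,\mathrm{AWD}(P^0)\le C\varepsilon\,(\Lambda')^{1/n-1}.$$

The group labels of the samples have the same law under both hypotheses. Given the labels, different groups are independent. If a group receives $N$ samples, the probability of any event concerning their indices is a polynomial of degree at most $N$, bounded by one on the simplex. This group therefore contributes nothing to the total variation if $N\le k$, and at most $Ck^2N^4/d$ otherwise.

In the first case $N\le\ell\le k$, so the total variation is zero. In the second case $N\sim\mathrm{Bin}(\ell,1/g)$, and
$$\mathbb P(N=j)\le\Big(\frac{e\ell}{gj}\Big)^j\le3^{-j}\qquad\text{for }j>k .$$
Using $1/d\le Cgk^2/M_0$, we obtain
$$\mathrm{TV}(\mathcal L_0,\mathcal L_1)\le\frac{Cmgk^22^{-k}}d\le\frac{Cm\ell^2k^22^{-k}}{M_0}\le CS'k^22^{-k}.$$
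These constants do not depend on $C_4$, so the bound is at most $1/2$ for large $C_4$. Lemma B.1 completes the proof. ∎

**Proof of the lower bounds in Theorem 1.** First let $m\varepsilon\le1/2$, and let the surrogate be arbitrary. Fix a unit vector $e$. Then $\mathcal W_1(\delta_e,Q_\mu)+\mathcal W_1(\delta_{-e},Q_\mu)\ge2$. On a parameter set of mass $\varepsilon$, replace $Q_\mu$ by $\delta_e$ or by $\delta_{-e}$. One of these two truths has $\mathrm{AWD}\ge\varepsilon$. Its test set differs from that of the truth $Q$ by at most $m\varepsilon$ in total variation. So $\mathrm{Eff}(\Phi)=\infty$.

Next let $Q_\mu$ be uniform on the centered cube of side $L=\varepsilon^{1-q/n}/\sqrt n$. For $\varepsilon\le h\le1$, this cube is covered by at most
$$2^n\max\{1,\varepsilon^{n-q}h^{-n}\}\le2^nh^{-q}$$
balls of radius $h$, so (H) holds. Proposition B.1 with $\omega=1$ gives the rest of (i) and the lower bound in (ii).

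Finally, inside the unit ball a POD-CNF has a density that is positive and jointly continuous in the point and in $\mu$. By compactness, $Q_\mu\ge\omega U$ for a fixed cube and a fixed $\omega>0$. Proposition B.1 with $q=n$ gives the lower bounds in (iii). ∎

**Proof of the lower bounds in Theorem 2.** The first two arguments of the previous proof apply for every $q$. They cover the case $m\varepsilon\le1/2$. Since $\kappa'\le C\kappa\mathsf L$, they also give $\mathrm{Eff}^*\ge c\Lambda^{1-1/n}/\mathsf L$.

For the remaining claims, let $Q_\mu$ put mass $1/2$ on each of two points at distance one. This surrogate satisfies (H). A truth with masses $1/2\pm y$ has error $|y|$. Encoding its replicates as signs $s_i$, their density relative to $Q_\mu^{\otimes\ell}$ is $\prod_i(1+2ys_i)$.

*Impossibility.* Compare $y=0$ with $y=\pm2\varepsilon$, where the sign is random. For $\ell=1$ the two laws agree. In general, with $y'$ an independent copy of $y$,
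$$1+\chi^2(\mathcal L_1\|\mathcal L_0)=\big[\mathbb E(1+4yy')^\ell\big]^m\le\cosh(16\ell\varepsilon^2)^m\le e^{128S}.$$
Lemma B.1 now gives statement (i).

*The middle term of $\mathcal E$.* Let
$$D=\min\{\ell,\lceil2\log_2(2m)\rceil\}\le C\kappa\mathsf L,\qquad R=\tfrac15\sqrt{D/\ell},\qquad y_0=4\varepsilon .$$
It remains to show that $\mathrm{Eff}(\Phi)\ge c/(\varepsilon\sqrt{\ell D})$. We may assume $y_0D/R\le1/4$, since otherwise this follows from $\mathrm{Eff}\ge1$.

Let $\Omega=\{y:R/(4D)\le|y|\le R\}$. Write a polynomial of degree at most $D$ as $f(y)=f(0)+yf_1(y)$. Bernstein's derivative inequality gives $|f_1'|\le(2D/R)\sup_{[-R,R]}|f_1|$ on $[-R/2,R/2]$. Consequently $\sup_{[-R,R]}|f_1|\le2\sup_\Omega|f_1|$, and
$$\Big|\frac{f(y_0)+f(-y_0)}2-f(0)\Big|\le\frac{4y_0^2D}R\,\sup_\Omega|f_1| .$$
By the Hahn–Banach theorem, there is a signed measure $\sigma$ on $\Omega$ such that, for all such $f$,
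$$\frac{f(y_0)+f(-y_0)}2-f(0)=\int(f-f(0))\,d\sigma,\qquad\int|y|\,d|\sigma|\le\frac{4y_0^2D}R .$$
Its total variation is at most $16(y_0D/R)^2\le1$.

Complete the measures $\frac12\sigma_+$ and $\frac14(\delta_{y_0}+\delta_{-y_0})+\frac12\sigma_-$ to probability laws by adding atoms at zero. These laws share their first $D$ moments. The mean of $|y|$ is at most $160\varepsilon^2\sqrt{\ell D}$ under the first and at least $2\varepsilon$ under the second.

Expand the two resulting densities in products of signs. Their squared $L^2$ distance is at most
$$4\sum_{D<j\le\ell}\binom\ell j(2R)^{2j}\le4\cdot2^{-D},$$
and it vanishes if $D=\ell$. Hence $\mathrm{TV}(\mathcal L_0,\mathcal L_1)$ is zero if $D=\ell$, and at most $m2^{-D/2}\le1/2$ otherwise. Lemma B.1 gives the claim. ∎
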